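\documentclass[12pt]{amsart}
\usepackage{mathtools,amssymb}
\usepackage[margin=0.9in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\Z}{\mathbb Z}
\newcommand{\R}{\mathbb R}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\jp}[1]{\langle #1\rangle}

\title[Optimal resolvent exponents in a rectangle]{Optimal Resolvent Exponents for Waves in a Rectangle Observed from Part of One Side}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Charaf and Triki derive the weak observability of waves in a rectangle from a resolvent estimate in which the normal derivative is observed on one side. The residual and the observation both carry the weight $\omega^2$. We determine all the weights $\omega^p,\omega^q$ for which the estimate holds when the side is replaced by a nonempty open subset $\Gamma$ of it. If $\Gamma$ has full measure, the condition is $p,q\ge2$. Otherwise exactly one pair is lost, namely $p=q=2$. When $\Gamma$ is not dense in the side, this endpoint fails by a factor of at least $\exp(c\sqrt{\log\omega})$ along a sequence of frequencies. The counterexample and the positive estimates both rest on the simultaneous approximation of square roots. As an application, the normal traces on $\Gamma$ of the normalized Dirichlet eigenfunctions of $-\Delta+V$ are bounded below for small real H\"older potentials. If $\Gamma$ does not have full measure, this fails for a generic continuous potential vanishing on the observed side and on the opposite one.
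\end{abstract}

\maketitle

\section{Introduction}

Let $\Omega=(0,a\pi)\times(0,b\pi)$ with $a,b>0$, and let $A_0=-\Delta$ with domain $D(A_0)=H^2(\Omega)\cap H^1_0(\Omega)$. For a nonempty open set $\Gamma\subset\partial\Omega$, put $C_0u=\partial_nu|_\Gamma$. We write $\|\cdot\|$ for the $L^2$ norm on the set where a function is defined, and $\jp\omega=(1+\omega^2)^{1/2}$. We study the observed wave equation
\begin{equation}\label{wave}
\ddot u(t)+A_0u(t)=0,\qquad w(t)=C_0u(t).
\end{equation}

When $\Gamma$ lies in one side, the geometric condition of \cite{BLR} fails and \eqref{wave} is not exactly observable. Frequency domain methods \cite{BZ,RTTT} were adapted to such situations by Ammari and Triki \cite{AT}, and then to second order systems by Charaf and Triki \cite{CT}. According to \cite[Theorem 3.2]{CT}, weak observability follows from an inequality
\begin{equation}\label{test}
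\omega^2\|u\|^2+\|\nabla u\|^2\le\max\Big\{\frac{\|(A_0-\omega^2)u\|^2}{\varepsilon_0(\omega)},\frac{\|C_0u\|^2}{\Psi_0(\omega)}\Big\}.
\end{equation}
The resulting time and constant are computed from $\varepsilon_0$ and $\Psi_0$, so one wants to know how large these functions can be.

\begin{definition}
We call $(p,q)\in\R^2$ a resolvent pair for $\Gamma$ if there is $c>0$ such that \eqref{test} holds for all $\omega\in\R$ and $u\in D(A_0)$, with $\varepsilon_0=c\jp\omega^{-p}$ and $\Psi_0=c\jp\omega^{-q}$. We also set
\[
\delta_\Gamma(\omega)=\inf_{u\in D(A_0)\setminus\{0\}}\frac{\|(A_0-\omega^2)u\|^2+\|C_0u\|^2}{\omega^2\|u\|^2+\|\nabla u\|^2}.
\]
\end{definition}

For a whole side, the argument of \cite[Section 4]{CT} uses the pair $(2,2)$. For parts of a side, the closest results are those of Ramdani, Takahashi, Tenenbaum and Tucsnak \cite{RTTT} and of Tenenbaum and Tucsnak \cite{TT} on the Schr\"odinger equation. Their method gives $\|C_0u\|\ge c\|u\|$, for any segment $\Gamma$, when $u$ is a packet of eigenfunctions whose eigenvalues lie in a short interval. Treating the other eigenfunctions as a remainder, as in \cite[Section 4]{AT}, leads to the pair $(4,2)$. We know of no better pair in the literature.

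On such packets a segment is as good as a side, which suggests that $(2,2)$ should hold for every $\Gamma$. We show that this is false in every rectangle, and that no other pair is lost.

The reason is the following. Take $a=b=1$ and $\omega^2=m^2+1$. The normal trace of the eigenfunction $\sin mx\,\sin y$ on $\{y=0\}$ can be almost cancelled, on part of that side, by waves of horizontal frequencies $m-1,\dots,m-J$. Their vertical frequencies are close to $t\sqrt1,\dots,t\sqrt J$, where $t=\sqrt{2m}$. If these numbers are all nearly integers, the waves almost satisfy the boundary condition on the opposite side. Dirichlet's theorem produces such $t$. In the other direction, Siegel's method shows that few of these numbers can be within a negative power of $t$ of an integer.

Section~\ref{s2} states the results. Section~\ref{s3} proves the resolvent estimates. Section~\ref{s4} constructs the counterexamples and treats potentials. Two arithmetic lemmas are proved in the Appendix.

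\section{Characterization of the resolvent pairs}\label{s2}

\begin{theorem}\label{main}
Let $\Gamma$ be a nonempty open subset of one side of $\Omega$.

$(i)$ If $\Gamma$ has full measure in the side, then $(p,q)$ is a resolvent pair if and only if $p\ge2$ and $q\ge2$.

$(ii)$ Otherwise, $(p,q)$ is a resolvent pair if and only if $p\ge2$, $q\ge2$ and $(p,q)\ne(2,2)$.
\end{theorem}

Part $(i)$ is elementary and is included for comparison. The next result measures the failure at the endpoint.

\begin{theorem}\label{rate}
For every nonempty open $\Gamma\subset\partial\Omega$ and every $\eta>0$, there is $c_\eta>0$ such that
\[
\delta_\Gamma(\omega)\ge c_\eta\jp\omega^{-2-\eta},\qquad\omega\in\R.
\]
If $\Gamma$ lies in one side and is not dense in it, there are $c>0$ and $\omega_N\to\infty$ such that
\begin{equation}\label{anomaly}
\delta_\Gamma(\omega_N)\le\omega_N^{-2}\exp\big(-c\sqrt{\log\omega_N}\big).
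\end{equation}
\end{theorem}

We do not determine the exact order of the subpolynomial factor.

For a real $V\in L^\infty(\Omega)$, let $\beta_\Gamma(V)$ be the infimum of $\|C_0\phi\|$ over the normalized eigenfunctions $\phi$ of $A_0+V$. The standing wave $e^{i\omega t}\phi$ has energy $2\omega^2$ and mean square output $\|C_0\phi\|^2$. If $\beta_\Gamma(V)=0$, the mean square output therefore does not control $\omega^{-2}$ times the energy, however long one observes.

\begin{theorem}\label{pot}
Let $\Gamma$ be a nonempty open subset of one side of $\Omega$.

$(i)$ There is $c=c(\Omega,\Gamma)>0$ such that $\beta_\Gamma(V)>0$ for every real H\"older continuous $V$ with $\|V\|_\infty<c$. If $\Gamma$ has full measure in the side, H\"older continuity is not needed.

$(ii)$ Let $\mathcal V$ be the Banach space of real continuous functions on $\overline\Omega$ that vanish on this side and on the opposite one. If $\Gamma$ does not have full measure, then $\beta_\Gamma(V)=0$ for all $V$ in a dense $G_\delta$ subset of $\mathcal V$.
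\end{theorem}

\section{Resolvent estimates from a segment}\label{s3}

After a symmetry and a dilation, we assume from now on that $b=1$ and $\Gamma\subset(0,a\pi)\times\{0\}$. Put $\alpha=a^{-2}$. The constants implied by $\lesssim$ never depend on $u$ or $\omega$.

\begin{theorem}\label{upper}
Let $\eta>0$. For $\omega\ge1$, $u\in D(A_0)$ and $f=(A_0-\omega^2)u$, we have
\[
\|u\|\lesssim\omega^\eta\|f\|+\|C_0u\|\qquad\text{and}\qquad\|u\|\lesssim\|f\|+\omega^\eta\|C_0u\|.
\]
\end{theorem}

We begin with some notation and five lemmas. Write $u=\sum_{m\ge1}u_m(y)\sin(mx/a)$, and likewise for $f$. Then
\[
-u_m''-E_mu_m=f_m,\qquad u_m(0)=u_m(\pi)=0,\qquad E_m=\omega^2-\alpha m^2.
\]
Set
\[
g_m=u_m'(0),\quad F_m=\|f_m\|,\quad\kappa_m=\max(E_m,\tfrac14)^{1/2},\quad\rho_m=\dist(\kappa_m,\Z).
\]
Extend $g_m$ to an odd sequence on $\Z$ and $F_m$ to an even one, with $F_0=0$.

\begin{lemma}\label{ode}
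For $m\ge1$ we have $\|u_m\|\lesssim|g_m|/\kappa_m+F_m$ and $\rho_m|g_m|\lesssim F_m$. If $E_m\le\frac14$, then $|g_m|\lesssim\jp{E_m}^{-1/4}F_m$.
\end{lemma}

\begin{proof}
If $E_m\le\frac14$, expansion in $\sin ny$ gives $\|u_m\|\lesssim F_m$ and
\[
|g_m|^2\lesssim F_m^2\sum_{n\ge1}\frac{n^2}{(n^2-E_m)^2}\lesssim\jp{E_m}^{-1/2}F_m^2.
\]
If $E_m>\frac14$, then
\begin{equation}\label{duhamel}
\kappa_mu_m(y)=g_m\sin\kappa_my-\int_0^y\sin\big(\kappa_m(y-y')\big)f_m(y')\,dy'.
\end{equation}
This gives the first bound. For the second, take $y=\pi$ and use $|\sin\pi\kappa_m|\ge2\rho_m$.
\end{proof}

Let $U=\{s\in(0,\pi):(as,0)\in\Gamma\}$, and fix $[s_0-2\sigma,s_0+2\sigma]\subset U$ with $\sigma>0$. Note that $\sum_{m\in\Z}g_me^{im(s_0+s)}=2i\,\partial_yu(a(s_0+s),0)$. Let $h\in L^2(\R)$ be supported in $[-2\sigma,2\sigma]$, put $\widehat h(\xi)=\int h(s)e^{is\xi}ds$, and suppose $\widehat h(0)=1$. Integrating the series against $h(s)e^{-ims}$ gives
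\begin{equation}\label{dual}
|g_m|\lesssim\|h\|\,\|C_0u\|+\sum_{k\ne0}|\widehat h(k)|\,|g_{m+k}|.
\end{equation}
Here $2\pi\|h\|^2=\sum_k|\widehat h(k)|^2$. Our first choice of $h$ is adapted to the finite set
\[
S_\omega=\{m\in\Z:\ |E_m-n^2|\le1\text{ for some }n\in\Z\}.
\]

\begin{lemma}\label{biorth}
For $\omega\ge1$ and $m\in S_\omega$, there is $h$ supported in $[-\sigma,\sigma]$ such that $\widehat h(0)=1$, $\widehat h(k)=0$ whenever $k\ne0$ and $m+k\in S_\omega$, and $|\widehat h(k)|\lesssim\jp k^{-3}$ uniformly in $m$.
\end{lemma}

This lemma follows the approach of \cite{RTTT,TT}. A proof is given in the Appendix.

\begin{lemma}\label{weighted}
With $\mathcal R=\|f\|+\omega^{-1/4}\|C_0u\|$, we have
\[
\sum_{m\in\Z}\frac{|g_m|^2}{\omega+\kappa_m^2}\lesssim\mathcal R^2.
\]
\end{lemma}

\begin{proof}
If $m\notin S_\omega$, then $\kappa_m\rho_m\ge\frac14$. This is clear when $\kappa_m=\frac12$. Otherwise the integer $n$ nearest to $\kappa_m$ satisfies $1<|\kappa_m^2-n^2|\le3\kappa_m\rho_m$. Hence $|g_m|\lesssim\kappa_mF_m$, and these indices contribute $O(\|f\|^2)$.

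If $m\in S_\omega$, then $|m|\le a\omega+a$, so $|E_{m+k}-E_m|\lesssim\omega\jp k^2$ and $\kappa_{m+k}\lesssim\jp k(\omega+\kappa_m^2)^{1/2}$. Lemma~\ref{biorth} and \eqref{dual} yield
\[
\frac{|g_m|}{(\omega+\kappa_m^2)^{1/2}}\lesssim\frac{\|C_0u\|}{(\omega+\kappa_m^2)^{1/2}}+\sum_k\jp k^{-2}F_{m+k}.
\]
Since $\kappa_m^2\gtrsim\omega(a\omega-|m|)_+$, we have $\sum_{S_\omega}(\omega+\kappa_m^2)^{-1}\lesssim\omega^{-1}\log(2\omega)\lesssim\omega^{-1/2}$. Young's convolution inequality completes the proof.
\end{proof}

The second choice of $h$ uses Carleman's device of a quenching function. By Runge's theorem, for each proper compact subset $\mathcal K$ of the unit circle there is a polynomial $P$ with
\begin{equation}\label{runge}
P(0)=1,\qquad|P|\le\tfrac12\ \text{ on }\mathcal K.
\end{equation}

\begin{lemma}\label{quench}
There is $B\ge1$ such that, for all small $\tau>0$, some $h_\tau$ supported in $[-\sigma,\sigma]$ satisfies $\widehat h_\tau(0)=1$ and, uniformly in $\tau$,
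\[
|\widehat h_\tau(-k)|\lesssim\tau k^{-3},\qquad|\widehat h_\tau(k)|\lesssim\tau^{-B}k^{-3},\qquad k=1,2,\dots
\]
\end{lemma}

\begin{proof}
Take $\mathcal K=\{e^{is}:\sigma/2\le|s|\le\pi\}$ in \eqref{runge}, and $\chi\in C_c^\infty(-\sigma,\sigma)$ equal to $1$ on $[-\sigma/2,\sigma/2]$. Let $h=(2\pi)^{-1}\chi(s)P(e^{-is})^L$. Its $C^3$ norm grows at most exponentially in $L$. The periodic function $(1-\chi)P(e^{-is})^L$ has $C^3$ norm $O(L^32^{-L})$. Hence $\widehat h(k)$ differs from the coefficient of $z^k$ in $P(z)^L$ by $O((2/3)^L\jp k^{-3})$. Choose the least $L$ with $(2/3)^L\le\tau$, and divide $h$ by $\widehat h(0)=1+O(\tau)$.
\end{proof}

The last ingredient is the following counting estimate, also proved in the Appendix.

\begin{lemma}\label{dioph}
For $0<\epsilon\le\frac12$ there are $K>0$ and $0<\gamma\le\frac12$ with the following property. If $t\ge2$ and $0\le\theta\le t^{-\epsilon}$, then the set
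\[
Z=\big\{j\in\Z:\ 1\le j\le(\log t)^3,\ \dist(t\sqrt{j+\theta},\Z)\le t^{-\epsilon}\big\}
\]
satisfies $\#(Z\cap[1,X])\le KX^{1-\gamma}$ for all $X\ge1$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{upper}]
Lemmas~\ref{ode} and~\ref{weighted} settle any bounded range of $\omega$, so let $\omega$ be large. Let $m_*$ be the largest integer with $E_{m_*}>\frac14$, and write $g_*=g_{m_*}$, $\kappa_*=\kappa_{m_*}$. For $m>m_*$ we have $\|u_m\|\lesssim F_m$. For $1\le m<m_*$ we have $\kappa_m^2\gtrsim\omega$. Also $\kappa_*^2\lesssim\omega$. The same two lemmas therefore give
\begin{align}
\|u\|&\lesssim\mathcal R+|g_*|/\kappa_*,\label{reduce}\\
|g_{m_*+k}|&\lesssim\sqrt\omega\,\jp k\,\mathcal R,\qquad k\in\Z.\label{rough}
\end{align}
It remains to bound $g_*$. Fix $\epsilon>0$ with $B\epsilon\le\min(\eta,\frac18)$, and put $\tau=\omega^{-\epsilon}$.

\smallskip\noindent\emph{Case 1:} $\kappa_*\ge\omega^{1/2-\epsilon}$. Apply \eqref{dual} with $h_\tau$, using Lemma~\ref{ode} for $k>0$ and \eqref{rough} for $k<0$. We get
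\begin{equation}\label{case1}
|g_*|\lesssim\tau^{-B}(\|C_0u\|+\|f\|)+\tau\sqrt\omega\,\mathcal R\lesssim\kappa_*(\|f\|+\|C_0u\|).
\end{equation}

\smallskip\noindent\emph{Case 2:} $\kappa_*<\omega^{1/2-\epsilon}$. Now $-E_{m_*+k}\gtrsim\omega$ for $k\ge1$, so
\begin{equation}\label{elliptic}
|g_{m_*+k}|\lesssim\omega^{-1/4}F_{m_*+k},\qquad k\ge1.
\end{equation}
Put $t=\sqrt{2\alpha m_*}$, which is comparable to $\sqrt\omega$, and $\theta=\kappa_*^2/t^2\le t^{-\epsilon}$. Let $R=(\log t)^3$, and let $Z$ be as in Lemma~\ref{dioph}. For $1\le j\le R$,
\[
\kappa_{m_*-j}=\big(t^2(j+\theta)-\alpha j^2\big)^{1/2}=t\sqrt{j+\theta}+O(R^2/t).
\]
If moreover $j\notin Z$, then $\rho_{m_*-j}\ge t^{-\epsilon}/2\ge\tau$. Thus
\begin{equation}\label{nonres}
|g_{m_*-j}|\lesssim\tau^{-1}F_{m_*-j},\qquad1\le j\le R,\quad j\notin Z.
\end{equation}

To eliminate the indices in $Z$, observe that
\[
\sum_{j\in Z}\log\Big(1+\frac{|\xi|}j\Big)=\int_1^\infty\frac{|\xi|\,\#(Z\cap[1,X])}{X(X+|\xi|)}\,dX\lesssim|\xi|^{1-\gamma}.
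\]
Fix a Gevrey function $\chi_1$ supported in $[-\sigma,\sigma]$, with $\widehat\chi_1(0)=1$ and $|\widehat\chi_1(\xi)|\lesssim\exp(-c|\xi|^{1-\gamma/2})$. Applying a differential operator to $\chi_1$ gives a function $h_Z$, supported in the same interval, with
\[
\widehat h_Z(\xi)=\widehat\chi_1(\xi)\prod_{j\in Z}\Big(1+\frac\xi j\Big),\qquad|\widehat h_Z(\xi)|\lesssim e^{-\sqrt{|\xi|}}.
\]
Use $h_Z$ in \eqref{dual}. The terms with $-k\in Z$ vanish. By \eqref{rough}, those with $k<-R$ sum to $O(\omega^{-1}\mathcal R)$. The others are covered by \eqref{elliptic} and \eqref{nonres}. Hence
\begin{equation}\label{first}
|g_*|\lesssim\|C_0u\|+\omega^\epsilon\sup_{m\ge1,\ m\ne m_*}F_m+\omega^{-1}\|f\|.
\end{equation}
If we use $h_Z*h_\tau$ instead, the terms with $k<0$ gain a factor $\tau$, and
\begin{equation}\label{second}
|g_*|\lesssim\tau^{-B}\big(\|C_0u\|+\omega^{-1/4}\|f\|\big)+\|f\|+\omega^{-1}\mathcal R\lesssim\omega^{B\epsilon}\|C_0u\|+\|f\|.
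\end{equation}
Inserting \eqref{case1}, \eqref{first} and \eqref{second} in \eqref{reduce} proves both estimates.
\end{proof}

\section{Failure of the endpoint and perturbation by a potential}\label{s4}

We first choose frequencies at which many consecutive $\rho_m$ are small.

\begin{lemma}\label{dirichlet}
Fix $\mu\in\R$. There is $Q_0$ such that, for all integers $J\ge1$ and $Q\ge Q_0J^2$, some integer $m>J$ with $Q^2\lesssim m\lesssim Q^{4J+2}$ has the following property. For $\omega^2=\alpha m^2+\mu$,
\[
\kappa_{m-j}\ge Q/2,\qquad\rho_{m-j}\lesssim J^2/Q,\qquad1\le j\le J.
\]
All constants depend only on $a$ and $\mu$.
\end{lemma}

\begin{proof}
Dirichlet's theorem gives an integer $1\le t'\le Q^{2J}$ with $\dist(t'\sqrt j,\Z)\le Q^{-2}$ for $1\le j\le J$. Put $t=Qt'$ and $m=\lfloor t^2/(2\alpha)\rfloor$. Then $\dist(t\sqrt j,\Z)\le1/Q$. Moreover $E_{m-j}=\mu+2\alpha mj-\alpha j^2=t^2j+O(j^2)$, so $\kappa_{m-j}=t\sqrt j+O(J^2/t)$.
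\end{proof}

Let $n_j$ be the integer nearest to $\kappa_{m-j}$. Fix a smooth real $\zeta$, equal to $0$ for $y\le1$ and to $1$ for $y\ge2$, and set
\[
v_j(y)=\kappa_{m-j}^{-1}\sin\big(\kappa_{m-j}y+\pi(n_j-\kappa_{m-j})\zeta(y)\big).
\]
Then $v_j(0)=v_j(\pi)=0$ and $v_j'(0)=1$. The function $v_j''+\kappa_{m-j}^2v_j$ is supported in $[1,2]$, and its derivative of order $l\ge0$ is $O(\rho_{m-j}\kappa_{m-j}^l)$. For a real polynomial $P(z)=1+\sum_{j=1}^Jc_jz^j$, define
\[
u_P(x,y)=\sum_{j=1}^Jc_j\sin\big((m-j)x/a\big)v_j(y).
\]
Take $\mu=1$ and $u=\sin(mx/a)\sin y+u_P$. The terms of this sum are orthogonal, and $\partial_yu(as,0)=\operatorname{Im}\big(e^{ims}P(e^{-is})\big)$. Consequently, with constants independent of $P$ and $Q$,
\begin{equation}\label{quasi}
\|u\|\gtrsim1,\qquad\|(A_0-\omega^2)u\|\lesssim\frac{J^2}Q\sum_j|c_j|,\qquad\|C_0u\|^2\le a\int_U|P(e^{is})|^2ds.
\end{equation}

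\medskip\noindent\textbf{Assumption I:} $\Gamma$ does not have full measure in the side.

\smallskip
Szeg\H o's theorem \cite{GS} states that, for an integrable weight $w\ge0$ on the circle,
\[
\inf_{P(0)=1}\frac1{2\pi}\int_{-\pi}^\pi|P(e^{is})|^2w\,ds=\exp\Big(\frac1{2\pi}\int_{-\pi}^\pi\log w\,ds\Big),
\]
where $P$ runs over polynomials. For the indicator of $U\cup(-U)$ the right side is zero. This weight is even, so replacing $P(z)$ by $\frac12(P(z)+\overline{P(\bar z)})$ shows that real polynomials suffice. Choosing first $P$ and then $Q$ in \eqref{quasi}, we obtain a sequence with
\begin{equation}\label{sequence}
\omega\to\infty,\qquad\|u\|\gtrsim1,\qquad\|(A_0-\omega^2)u\|+\|C_0u\|\to0.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{main}]
The function $\sin(mx/a)\sin y$, with $\omega^2=\alpha m^2+1$, shows that $q\ge2$ is necessary. The function $\sin(mx/a)\sin^2y$, with $\omega=m/a$, has zero observation and bounded residual. So $p\ge2$ is necessary.

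Since $\|\nabla u\|^2=\omega^2\|u\|^2+\langle f,u\rangle$, the left side of \eqref{test} is $\lesssim\jp\omega^2\|u\|^2+\|f\|^2$. For $|\omega|\le1$ we have $\|u\|\le\|f\|/\alpha$, because the first eigenvalue is $1+\alpha$. Theorem~\ref{upper} thus gives the pairs $(2+2\eta,2)$ and $(2,2+2\eta)$ for all $\eta>0$. Hence it gives all pairs with $p,q\ge2$ other than $(2,2)$.

If $\Gamma$ has full measure, Lemma~\ref{ode} and Parseval's identity give $\|u\|\lesssim\|f\|+\|C_0u\|$, and so the pair $(2,2)$. Under Assumption I, \eqref{sequence} excludes this pair.
\end{proof}

\begin{remark}
The first order formulation of \cite{CT} meets the same obstruction. There $A(u,v)=(-iv,iA_0u)$ on $H_0^1\times L^2$. For $z=(u,i\omega u)$ we have $(A-\omega)z=(0,i(A_0-\omega^2)u)$. Along \eqref{sequence}, the mean of $|A|$ in the state $z$ is thus $\omega+o(1)$, while the variance of $A$ and the normalized squared observation are $o(\omega^{-2})$. So, under Assumption I, spectral coercivity \cite[Definition 2.1]{CT} fails with $\varepsilon=\Psi=c\jp\lambda^{-2}$ for every $c>0$.
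\end{remark}

\noindent\textbf{Assumption II:} $\Gamma$ is not dense in the side.

\begin{proof}[Proof of Theorem~\ref{rate}]
The lower bound follows from Theorem~\ref{main}, since every nonempty open subset of $\partial\Omega$ contains a segment. Under Assumption II, apply \eqref{runge} to $\mathcal K=\{e^{\pm is}:s\in\overline U\}$, and symmetrize as above to get a real polynomial $P_1$. Take $P=P_1^N$. Then $J=O(N)$ and $\sum|c_j|\le e^{O(N)}$. With $Q=Q_1^N$ for a large fixed integer $Q_1$, \eqref{quasi} gives
\[
\|(A_0-\omega^2)u\|+\|C_0u\|\lesssim2^{-N}\|u\|.
\]
Hence $\omega^2\delta_\Gamma(\omega)\lesssim4^{-N}$. By Lemma~\ref{dirichlet}, $\omega\to\infty$ and $\log\omega\lesssim N^2$. This proves \eqref{anomaly}.
\end{proof}

We now turn to potentials.

\begin{proof}[Proof of Theorem~\ref{pot}$(i)$]
Let $(A_0+V)\phi=\omega^2\phi$ with $\|\phi\|=1$, so that $f=-V\phi$. By unique continuation from Cauchy data on $\Gamma$, the operator $C_0$ is injective on each eigenspace. We may therefore assume that $\omega$ is large, and also that $\|C_0\phi\|\le1$.

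If $\Gamma$ has full measure, then $1\lesssim\|V\|_\infty+\|C_0\phi\|$, which suffices. The same inequality holds for any $\Gamma$ when $\kappa_*\ge\omega^{1/8}$, by \eqref{reduce}, \eqref{case1} and \eqref{first} with $\epsilon=1/(8B)$.

Suppose then that $\kappa_*<\omega^{1/8}$ and $V\in C^\nu(\overline\Omega)$, with $0<\nu<1$. In this proof the constants in $O(\cdot)$ may depend on $V$, and those in $\lesssim$ do not. Let $\Pi$ be the projection onto the vertical modes $\sin ny$ with $n\le\omega^{1/4}$. Split $\phi$ into
\[
\phi^0=\phi_{m_*}(y)\sin(m_*x/a),\qquad\phi^{\rm lo}=\Pi(\phi-\phi^0),\qquad\phi^{\rm hi}=(1-\Pi)(\phi-\phi^0).
\]
The equation for $\phi_{m_*}$ and \eqref{duhamel} show that $\|\partial_y\phi^0\|$ and $|g_*|$ are $O(\omega^{1/8})$. For positive $m\ne m_*$ and $n\le\omega^{1/4}$ we have $|n^2-E_m|\gtrsim\omega$. Hence $\|\phi^{\rm lo}\|=O(\omega^{-1})$ and, by Cauchy--Schwarz, $\|C_0\phi^{\rm lo}\|=O(\omega^{-5/8})$. It follows that $\|C_0\phi^{\rm hi}\|=O(\omega^{1/8})$.

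Mollifying $V$ gives $\widetilde V$ with $\|V-\widetilde V\|_\infty=O(\omega^{-\nu/8})$ and $\|\widetilde V\|_{C^1}=O(\omega^{1/8})$. Since $\widetilde V\phi^0$ vanishes at $y=0$ and $y=\pi$,
\[
\|(1-\Pi)V\phi^0\|\le\|V-\widetilde V\|_\infty+\omega^{-1/4}\|\partial_y(\widetilde V\phi^0)\|=O(\omega^{-\nu/8}).
\]
The residual $f^{\rm hi}=(A_0-\omega^2)\phi^{\rm hi}$ is an orthogonal projection of $-(1-\Pi)V\phi$. Also, $\phi^{\rm hi}$ has no component of index $m_*$. These two facts and \eqref{reduce} give
\[
\|f^{\rm hi}\|\le\|V\|_\infty\|\phi^{\rm hi}\|+O(\omega^{-\nu/8}),\qquad\|\phi^{\rm hi}\|\lesssim\|f^{\rm hi}\|+O(\omega^{-1/8}).
\]
For small $\|V\|_\infty$, both norms are therefore $O(\omega^{-\nu/8})$. Apply \eqref{first} to $\phi^0+\phi^{\rm hi}$ with $\epsilon=\nu/(16B)$. This gives $|g_*|\le K_\nu\|C_0\phi\|+o(1)$. Finally, by Lemma~\ref{ode},
\[
1-o(1)=\|\phi^0\|\lesssim|g_*|+\|V\|_\infty.
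\]
So $\|C_0\phi\|$ is bounded below as $\omega\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{pot}$(ii)$]
Let $\mathcal O_\eta$ consist of those $V\in\mathcal V$ for which $A_0+V$ has a simple eigenvalue whose eigenfunction satisfies $\|C_0\phi\|<\eta\|\phi\|$. Such an eigenfunction varies continuously with $V$ in $D(A_0)$, so $\mathcal O_\eta$ is open. By Baire's theorem it suffices to show that it is dense for each $\eta>0$. Let $V$ be smooth, real and supported in a strip $\{y_0\le y\le\pi-y_0\}$, where $0<y_0<1$. These potentials are dense in $\mathcal V$.

\smallskip\noindent\emph{Step 1: a quasimode.} Let $V_0(y)$ be the mean of $V$ in $x$. Let $(\mu,\varphi)$ be the first Dirichlet eigenpair of $-\partial_y^2+V_0$, with $\varphi'(0)=1$, so that $\varphi>0$ on $(0,\pi)$. The function $w=\varphi(y)\int_0^x(V-V_0)\,dx'$ vanishes on $\partial\Omega$ and outside the strip. Fix $P$, apply Lemma~\ref{dirichlet} with this $\mu$, and put $\xi=m/a$ and
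\[
u=\varphi(y)\sin\xi x-\frac w{2\xi}\cos\xi x+u_P.
\]
A direct computation gives
\[
f:=(A_0+V-\omega^2)u=\frac{\Delta w-(V-\mu)w}{2\xi}\cos\xi x+(A_0-\omega^2)u_P+Vu_P.
\]
Thus $f$ is supported in the strip. As $Q\to\infty$, the derivatives of each order $l\ge0$ of $f$ and of $u-\varphi\sin\xi x$ are uniformly $o(\omega^l)$. The last bound of \eqref{quasi} still holds, while $\|u\|$ has a positive limit independent of $P$. By Szeg\H o's theorem we can choose $P$ so that $\|C_0u\|<\frac\eta2\|u\|$ for all large $Q$.

\smallskip\noindent\emph{Step 2: an exact eigenfunction.} On the strip, $|\nabla u|^2+\omega^2u^2=\omega^2(\varphi^2+o(1))\gtrsim\omega^2$. Hence
\[
\psi=\frac f{2(|\nabla u|^2+\omega^2u^2)},
\]
extended by zero, is smooth, and its derivatives of order $l$ are $o(\omega^{l-2})$. For $\phi=u+\psi u^2$ we find $(A_0+V-\omega^2)\phi=ur$, where
\[
r=(V+\omega^2)\psi u-u\Delta\psi-4\nabla\psi\cdot\nabla u-2\psi\Delta u.
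\]
This remainder tends to zero uniformly. So $\phi$ is an eigenfunction for the potential $V'=V-r/(1+\psi u)$, and $V'\to V$ in $\mathcal V$. Moreover $C_0\phi=C_0u$, so $\|C_0\phi\|<\eta\|\phi\|$ for large $Q$.

\smallskip\noindent\emph{Step 3: a simple eigenvalue.} Let $\mathcal E$ be the real eigenspace of $A_0+V'$ containing $\phi$. Suppose that $v\in\mathcal E$ vanishes wherever $\phi$ does. On a nodal domain of $\phi$, the first Dirichlet eigenvalue is $\omega^2$ and is simple. So $v$ is a multiple of $\phi$ there, and then everywhere by unique continuation. As $\dim\mathcal E<\infty$, there are zeros $z_1,\dots,z_l\in\Omega$ of $\phi$ such that the form $\sum v(z_i)^2$ on $\mathcal E$ has kernel $\R\phi$.

Let the real function $W\in C_c^\infty(\Omega)$ approximate $\sum\delta_{z_i}$. The lowest eigenvalue of the form $\int Wv^2$ on $\mathcal E$ is then simple, with an eigenvector as close to $\phi$ as we wish. By first order perturbation theory \cite{Kato}, for small $s>0$ the operator $A_0+V'+sW$ has a simple eigenvalue, whose eigenfunction tends to this vector in $D(A_0)$ as $s\to0$. Thus $V'+sW\in\mathcal O_\eta$.
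\end{proof}

\section{Appendix}

\subsection{Proof of Lemma~\ref{biorth}}
We claim that an interval of length $L$ contains $o(L)$ points of $S_\omega$ as $L\to\infty$, uniformly in $\omega$ and in the interval.

Suppose first that $\alpha$ is irrational, and let $M$ be a product of $l$ distinct odd primes. There are at most $(2/3)^lM$ squares modulo $M$. So for $m\in S_\omega$, the number $E_m/M$ lies modulo $1$ in a fixed finite union of arcs of total length at most $2(2/3)^l$. It is a quadratic polynomial in $m$ with irrational leading coefficient. By Weyl's differencing argument it is equidistributed, uniformly in the lower order coefficients and hence in the starting point. Since $l$ is arbitrary, the claim follows.

Suppose next that $\alpha=r/s$ with $r,s$ positive integers. For $m\in S_\omega$, the equation $rm^2+sn^2=N$ holds for some $n$ and one of at most $2s+1$ integers $N$. Let $\ell\ge7$ be a prime with $\ell\equiv-1\pmod{4rs}$. Then $-rs$ is not a square modulo $\ell$, so the congruence $rm^2+sn^2\equiv N$ has at most $\ell+1$ solutions $(m,n)$. All but at most two of the residues $m$ that occur do so twice. Hence at most $(\ell+3)/2\le5\ell/7$ residues occur. Using $l$ such primes bounds the count by $(2s+1)(5/7)^lL+O_l(1)$, which proves the claim.

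The sets $S_\omega$ are finite, so only countably many are distinct. Place integer translates of them one after another, with gaps tending to infinity. The union $\Lambda$ has upper uniform density zero. For such a set, the Beurling--Kahane theorem \cite{Ka} states that
\[
\sum_{\lambda\in\Lambda}|c_\lambda|^2\le K_I\int_I\Big|\sum_{\lambda\in\Lambda}c_\lambda e^{i\lambda s}\Big|^2ds
\]
on every nonempty open interval $I$. The same inequality then holds for every $S_\omega$, with the same constant. The families $(e^{ims})_{m\in S_\omega}$ thus have uniformly bounded biorthogonal families in $L^2(-\sigma/2,\sigma/2)$. After modulation, this gives $h$ with the required values of $\widehat h$ and with $\|h\|\lesssim1$. Convolution with a fixed function in $C_c^\infty(-\sigma/2,\sigma/2)$ of integral $1$ gives the decay.\qed

\subsection{Proof of Lemma~\ref{dioph}}
We use Siegel's auxiliary functions \cite{Si} and a Wronskian argument of Shidlovsky type. For $\theta=0$, approximation to square roots of nearby integers has been studied with explicit Pad\'e approximants, see \cite{Ri}. To allow for the real parameter $\theta$, we make several linear forms small at once.

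We may assume that $t$ is large in terms of $\epsilon$. Put
\[
d=\lceil2/\epsilon\rceil,\qquad k=\lceil384d/\epsilon\rceil,\qquad\gamma=1/(3k^3).
\]
Let $J,L$ be positive integers with $4L\le J^\gamma$ and $J\le(\log t)^3$. We show that $(J,J+L]$ contains fewer than $k$ points of $Z$. Covering dyadic intervals by intervals of this type then gives the lemma.

Suppose on the contrary that $j_i=J+l_i\in Z$ for $k$ distinct integers $l_i\in[1,L]$. Set
\[
s_i(x)=\sqrt{1+4l_ix},\qquad x_0=\frac1{4J},\qquad\text{so that}\quad s_i(x_0)=\sqrt{j_i/J}.
\]
Let $n_i>0$ be $j_i^{d-1}$ times the integer nearest to $t\sqrt{j_i+\theta}$. Expand this square root in $\theta$, and use $t\theta^d\le t^{-1}$ and $j_i\le2(\log t)^3$. We obtain
\begin{equation}\label{approx}
n_i=s_i(x_0)Q(l_i)+e_i,\qquad|e_i|\le t^{-\epsilon/2},
\end{equation}
where
\[
Q(l)=t\sqrt J\sum_{0\le\nu<d}\binom{1/2}\nu\theta^\nu(J+l)^{d-1-\nu}=\sum_{0\le\nu<d}Q_\nu l^\nu,\qquad|Q_\nu|\le t^2.
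\]
Choose a multiple $N$ of $d$ such that $M=kN$ satisfies
\begin{equation}\label{size}
t^{\epsilon/32}\le J^M\le t^{\epsilon/16}.
\end{equation}
For large $t$ this is possible, and it forces $N\ge3k^2$. Let $D=(kM-N)/d$. Then $D\ge kM/(2d)\ge M$ and $J^{D/2}\ge t^3$.

\smallskip\noindent\emph{Step 1: auxiliary functions.} We seek $p_1,\dots,p_k\in\Z[x]$ of degree less than $M$, not all zero, such that $h_i=p_is_i$ satisfy
\[
G_\nu(x):=\sum_{i=1}^kl_i^\nu h_i(x)=O(x^D)\quad\text{as }x\to0,\qquad0\le\nu<d.
\]
The coefficient of $x^n$ in $s_i$ is an integer of modulus at most $(4L)^n$. So these conditions are $kM-N$ linear equations in $kM$ unknowns, with integer coefficients bounded by $(4L)^{2kM}$. Siegel's lemma states that $m$ homogeneous equations in $n>m$ unknowns, with integer coefficients bounded by $H\ge1$, have a nonzero integer solution bounded by $(nH)^{m/(n-m)}$. Here the exponent is at most $k^2$. We thus obtain $p_i$ with coefficients bounded by $(4L)^{3k^3M}\le J^M$.

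\smallskip\noindent\emph{Step 2: a bound on multiplicities.} Let $r$ be the number of nonzero $h_i$. They are linearly independent, since continuation around $-1/(4l_i)$ changes the sign of $h_i$ only. Also $r>d$. Otherwise, by Vandermonde's determinant, each $h_i$ would be a combination of the $G_\nu$, and $x^D$ would divide $p_i$. It follows that $G_0,\dots,G_{d-1}$ are linearly independent.

By induction, $h_i^{(n)}$ is $s_i^{1-2n}$ times a polynomial of degree less than $M$. The Wronskian of the nonzero $h_i$ is therefore $\prod s_i^{3-2r}$ times a nonzero polynomial of degree at most $kM+k^2$. Computing it in a basis that contains the $G_\nu$ shows that it vanishes at $0$ to order at least $d(D-k)\ge kM-N-k^2$. So its order at $x_0$ is at most $N+2k^2$. Every nonzero combination of the $h_i$ can be included in a basis. Hence it vanishes at $x_0$ to order at most $N+2k^2+k\le2N$.

\smallskip\noindent\emph{Step 3: a lower bound.} Consider the nonzero function $G=\sum_in_ih_i/s_i(x_0)$. We have
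\[
G(x_0+y)=\sum_in_i\,p_i(x_0+y)\sqrt{1+4l_iJy/j_i}.
\]
Its Taylor coefficients of order at most $2N$ are rational, with the common denominator
\[
(4J)^M(j_1\cdots j_k)^{2N}\le16^MJ^{3M}\le J^{4M}.
\]
By Step 2, one of them is nonzero. Cauchy's inequality on $|y|=x_0$ gives
\begin{equation}\label{liouville}
\max_{|x|\le1/(2J)}|G(x)|\ge J^{-4M}(4J)^{-2N}\ge J^{-5M}.
\end{equation}

\smallskip\noindent\emph{Step 4: an upper bound.} On $|x|\le1/(8L)$ we have $|h_i|\le4J^M$. By the Schwarz lemma, on $|x|\le1/(2J)$,
\[
|G_\nu|\le4kL^dJ^M(4L/J)^D\le4kL^dJ^{M-D/2}.
\]
By \eqref{approx}, $G=\sum_\nu Q_\nu G_\nu+\sum_ie_ih_i/s_i(x_0)$. Since $s_i(x_0)\ge1$ and $4kdL^d\le J^M$ for large $t$, on the same disc
\[
|G|\le J^{2M}\big(t^2J^{-D/2}+t^{-\epsilon/2}\big)\le2J^{2M}t^{-\epsilon/2}.
\]
Together with \eqref{liouville} and \eqref{size}, this yields $1\le2J^{7M}t^{-\epsilon/2}\le2t^{-\epsilon/16}$, which is false for large $t$.\qed

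\begin{thebibliography}{RTTT}

\bibitem[AT]{AT} K. Ammari and F. Triki, \emph{On weak observability for evolution systems with skew-adjoint generators}, arXiv:1812.07791.

\bibitem[BLR]{BLR} C. Bardos, G. Lebeau and J. Rauch, \emph{Sharp sufficient conditions for the observation, control, and stabilization of waves from the boundary}, SIAM J. Control Optim. 30 (1992).

\bibitem[BZ]{BZ} N. Burq and M. Zworski, \emph{Geometric control in the presence of a black box}, J. Amer. Math. Soc. 17 (2004).

\bibitem[CT]{CT} N. Charaf and F. Triki, \emph{Weak observability characterization for abstract wave equations}, arXiv:2607.11202.

\bibitem[GS]{GS} U. Grenander and G. Szeg\H o, \emph{Toeplitz Forms and Their Applications}, University of California Press, 1958.

\bibitem[Ka]{Ka} J.-P. Kahane, \emph{Pseudo-p\'eriodicit\'e et s\'eries de Fourier lacunaires}, Ann. Sci. \'Ecole Norm. Sup. 79 (1962).

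\bibitem[Kato]{Kato} T. Kato, \emph{Perturbation Theory for Linear Operators}, Springer, 1966.

\bibitem[RTTT]{RTTT} K. Ramdani, T. Takahashi, G. Tenenbaum and M. Tucsnak, \emph{A spectral approach for the exact observability of infinite-dimensional systems with skew-adjoint generator}, J. Funct. Anal. 226 (2005).

\bibitem[Ri]{Ri} J. H. Rickert, \emph{Simultaneous rational approximations and related Diophantine equations}, Math. Proc. Cambridge Philos. Soc. 113 (1993).

\bibitem[Si]{Si} C. L. Siegel, \emph{\"Uber einige Anwendungen diophantischer Approximationen}, Abh. Preuss. Akad. Wiss. Phys.-Math. Kl. (1929).

\bibitem[TT]{TT} G. Tenenbaum and M. Tucsnak, \emph{Fast and strongly localized observation for the Schr\"odinger equation}, Trans. Amer. Math. Soc. 361 (2009).

\end{thebibliography}

\end{document}
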